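# Stride-Independent Approximations for Matrix-Based Rényi's Entropy on Sliding Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*— The matrix-based Rényi's entropy (MBRE) of a sliding window is a spectral function of a dense $n\times n$ kernel matrix. Dong, Gong, Chen, and Li approximate it on $m$ windows through dynamic trace estimation. Their query bound, like the later bounds for that problem, grows as the windows become denser and as the traces spread apart. We remove both dependences. Suppose that the windows of a stream of $N$ samples may be queried in any order. For every fixed integer order $\alpha\ge2$, $\tilde O(N/(n\epsilon))$ matrix-vector products then give all entropies to relative error $\epsilon$. The hidden logarithms include that of a lower bound on the entropies. For other orders, including $\alpha=1$, the cost is multiplied by $\sqrt\kappa$, where $\kappa$ is the ratio of known bounds on the spectra. Answering online replaces $N/(n\epsilon)$ by $m+N/(n\epsilon)$. For integer orders, strides up to $\epsilon n$, and $\epsilon=O(1/\log n)$, we prove lower bounds that match up to logarithmic factors. Finally, given access to kernel entries and any fixed $\alpha>1/2$, we maintain the entropy online to additive error $\epsilon$ in amortized time $\tilde O(n\,\epsilon^{-3/(2\min\{\alpha,1\})})$ per sample, with no assumption on the spectrum.**

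***Index Terms*— Dynamic trace estimation, matrix-based Rényi's entropy (MBRE), query complexity, randomized numerical linear algebra, sliding windows.**

## I. Introduction

The MBRE [1] measures the information in a data set through the eigenvalues of its normalized kernel matrix $A$. A single value can be approximated by applying the Hutch++ trace estimator to $A^\alpha$ [3], [4]. In change detection, however, one needs the entropy of many overlapping windows $A_1,\dots,A_m$.

Dong, Gong, Chen, and Li [2] treated this problem with the dynamic trace estimator of Dharangutte and Musco [5]. Put
$$\rho=\frac{\max_j\operatorname{tr}A_j^\alpha}{\min_j\operatorname{tr}A_j^\alpha},\qquad \beta=\frac{\max_i\|A_{i+1}^\alpha-A_i^\alpha\|_*}{\max_j\operatorname{tr}A_j^\alpha},$$
where $\|\cdot\|_*$ is the nuclear norm. For failure probability $\delta$ and condition number $\kappa$, their main results [2, Ths. 2 and 3] use
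$$O\Big(\frac{m\rho\sqrt{\beta/\delta}}{\epsilon}\Big)\quad\text{and}\quad\tilde O\Big(\frac{m\rho\sqrt{\beta\kappa/\delta}}{\epsilon|1-\alpha|}\Big)$$
products for fixed integer and noninteger orders, respectively. Stronger dynamic estimators are available. Woodruff, Zhang, and Zhang [6] replace $\sqrt\beta$ by $\beta$, which is nearly optimal for general matrix sequences. Gokhale, Khodak, and Silwal [7] obtain bounds in terms of the Frobenius path length.

All of these methods pay for the change of the matrix in norm. On sliding windows this is wasteful, because replacing one sample can move the matrix by $n^{-1/2}$ although the sample contributes only about $1/n$ of the trace. Moreover, $\rho$ can be as large as $n^{|\alpha-1|}$. Keeping only windows that are $\epsilon n$ apart does not solve the problem. For $\alpha>1$, a burst of $n^{1/\alpha}$ equal samples can change the trace by a constant factor.

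We measure change by the contributions of the samples that enter and leave. Our contributions are as follows.

1) We prove that, on every stream, these contributions have only polylogarithmic total relative size per $n$ samples. Each contribution is also the trace of a positive semidefinite (PSD) matrix that is accessible through a single window.
2) With the windows available in any order, we obtain $\tilde O(N/(n\epsilon))$ queries for fixed integer orders $\alpha\ge 2$ and $\tilde O(\sqrt\kappa N/(n\epsilon))$ for other orders. The parameters $m$, $\beta$, $\rho$, and $1/|1-\alpha|$ disappear.
3) For fixed $\alpha>1/2$ and additive error, we give an online algorithm that reads kernel entries and has amortized time nearly linear in $n$ per sample. By comparison, even the nearly linear time estimators of Schatten norms in [8] spend order $n^2$ on each matrix.
4) For small strides and small $\epsilon$, we show that the bounds in 2) are optimal up to logarithms when $\alpha\ge2$ is an integer or $\kappa$ is a large enough constant.

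Several ideas come from earlier work. Combining differences on many scales is due to Woodruff and Zhou [9] and, for traces, to [6]. Cutting a stream where a monotone quantity doubles follows the smooth histograms of [10], which Krauthgamer and Sapir [11] used to approximate Schatten norms on sliding windows in small space. Friedland and Gaubert [12] showed that the trace of the $\alpha$th power of a principal submatrix is submodular for $\alpha\le1$ and supermodular for $1\le\alpha\le2$, and that supermodularity can fail beyond $2$. Our variation bound does not need either property.

## II. Preliminaries

Let $x_1,\dots,x_N$ be an arbitrary fixed stream. Let $K$ be its Gram matrix under a PSD kernel, normalized to have unit diagonal. Thus $K_{uv}=\phi_u^\top\phi_v$ for unit vectors $\phi_u$, which appear only in the analysis. For an index set $W$, the principal submatrix $K_W$ has the same nonzero eigenvalues as $C_W=\sum_{u\in W}\phi_u\phi_u^\top$.

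*Definition 1 [1]:* For a PSD matrix $A$ of unit trace, $S_\alpha(A)=\frac1{1-\alpha}\log\operatorname{tr}A^\alpha$. Its limit at $\alpha=1$ is $S_1(A)=-\operatorname{tr}A\log A$.

*Problem 1 (Sequential Entropy Estimation, after [2]):* Let $n\ge2$ and $1\le t_1<\dots<t_m\le N-n+1$. Put $W_i=\{t_i,\dots,t_i+n-1\}$ and $A_i=K_{W_i}/n$. Given $\epsilon,\delta\in(0,1/2)$ and $\sigma\in(0,1]$, find estimates such that, with probability at least $1-\delta$,
$$|\tilde S_i-S_\alpha(A_i)|\le\epsilon\max\{S_\alpha(A_i),\sigma\}\quad\text{for all }i.\tag{1}$$

When no entropy is below $\sigma$, this is the relative guarantee of [2], made simultaneous over the windows. Our costs depend on $\sigma$ only logarithmically. If the strides $t_{i+1}-t_i$ are at most $\beta_0$, we may take $N\le n+m\beta_0$.

As in [2], a *query* returns $A_ir$ for an adaptively chosen index $i$ and vector $r$. An algorithm is *online* if it outputs $\tilde S_i$ before querying any later window. Arithmetic is exact.

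Fix $\alpha_0\ge2$ and let $1/\alpha_0\le\alpha\le\alpha_0$. The symbol $\tilde O$ hides a power of $\log(N/(\epsilon\delta\sigma))$, and of $\log\kappa$ where $\kappa$ appears. Constants and exponents depend only on $\alpha_0$, except in Theorem 4, where they depend on $\alpha$. We write $\|\cdot\|_p$ for the Schatten $p$-norm.

## III. Approximating MBRE for Sequential Data

### A. Randomized Approximation

We use the following trace estimator.

*Lemma 1 [4, Th. 1]:* For a PSD matrix $X$, Hutch++ estimates $\operatorname{tr}X$ to relative error $\xi$ with probability $1-\delta$, using $O(\sqrt{\log(1/\delta)}/\xi+\log(1/\delta))$ products with $X$.

For PSD $C$, define
$$F(C)=\operatorname{tr}C^\alpha,\qquad G(C)=\frac{(\operatorname{tr}C)^\alpha-\operatorname{tr}C^\alpha}{\alpha-1},$$
taking the limit at $\alpha=1$. Write $F(W)=F(C_W)$ and $G(W)=G(C_W)$. A *potential* is either $\Psi=G+\sigma n^\alpha$ or, when $\alpha>1$, $\Psi=F$. Both increase under inclusion of sets. The first determines the entropy stably unless $\operatorname{tr}A_i^\alpha$ is small, and the second covers that case.

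Put $\Delta_{ab}=\Psi(W_a)-\Psi(W_a\cap W_b)\ge0$, so that $\Psi(W_b)-\Psi(W_a)=\Delta_{ba}-\Delta_{ab}$. For $a\le b$, define
$$d(a,b)=\frac{\Delta_{ab}+\Delta_{ba}}{\Psi(W_a)}+\frac{t_b-t_a}{n}.$$

*Theorem 1:* There is a constant $c\ge1$ such that the following hold for every stream and each potential.

1) If $0\le t_b-t_a\le n/c$, then
$$\Psi(W_a\cup W_b)-\Psi(W_a\cap W_b)\le c\,d(a,b)\Psi(W_a).\tag{2}$$
2) For all indices $a_1<b_1\le a_2<b_2\le\cdots$,
$$\sum_j\min\{1,d(a_j,b_j)\}=O\Big(\frac Nn\log^{2\alpha+1}\frac{2n}\sigma\Big).\tag{3}$$

*Remark 1:* Every window between $W_a$ and $W_b$ contains their intersection and lies in their union. By (2), two nearby windows therefore certify all windows between them. Inequality (3) takes the place of an assumption on $\beta$ and $\rho$.

To use Theorem 1, we must estimate increments with an error proportional to their size. Fix a window $W$ and $B\subseteq W$. Let $\Lambda_s$ be diagonal, equal to $s$ on $B$ and to $1$ on $W\setminus B$. Put $C_s=K_W^{1/2}\Lambda_sK_W^{1/2}$, which has trace $\tau_s=n-(1-s)|B|$. Differentiating $\Psi(C_s)$ gives
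$$\Psi(W)-\Psi(W\setminus B)=\operatorname{tr}\int_0^1X_s\,ds,\qquad X_s=\big[K_W^{1/2}g_s(C_s)K_W^{1/2}\big]_B.\tag{4}$$
Here $g_s(x)=\alpha x^{\alpha-1}$ for $F$, and $g_s(x)=\alpha\int_x^{\tau_s}y^{\alpha-2}dy$ for $G$. The spectrum of $C_s$ lies in $[0,\tau_s]$, so $X_s$ is PSD in both cases.

A *basic operation* is a product with $K_W$ or a *solve*. Given a nonnegative diagonal matrix $\Gamma$, a solve applies a fixed symmetric matrix $P$ satisfying
$$(1-\zeta')(K_W+\Gamma)^{-1}\preceq P\preceq(K_W+\Gamma)^{-1},$$
where $\log(1/\zeta')$ is polylogarithmic in the parameters.

*Lemma 2:* Let $\xi,\zeta\in(0,1/2)$ and let $\Delta$ be the increment (4). With probability $1-\delta$, it can be estimated to error $\xi\Delta+\zeta$ by

1) $O(\xi^{-1}\log(1/\delta))$ products with $K_W$, if $\alpha\ge2$ is an integer;
2) $\xi^{-1}\operatorname{polylog}(n/(\lambda\zeta\delta))$ basic operations, for any $\alpha$, if $K_W\succeq\lambda I$ for a known $\lambda>0$.

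The case $B=W$ estimates $\Psi(W)$ itself. Three calls at constant relative accuracy, with $\zeta\le r\sigma/100$, estimate $d=d(a,b)$ to within $0.2d+0.05r$. The procedure $\mathrm{Test}(a,b,r)$ accepts if this estimate is at most $0.7r$. Acceptance then implies $d\le r$, and rejection implies $d\ge r/2$.

---

**Algorithm 1** Multilevel Tracking of a Potential

**Input:** A potential $\Psi$ and an accuracy $\xi$.

Set $L=\lceil\log_2(8c/\xi)\rceil$, $\eta=2^{-L}/(8(L+2))$, and $\zeta=\eta\sigma/100$. Keep anchor indices $a_0,\dots,a_L$. Starting with $i=1$, *visit* window $i$ as follows.

1. Its *level* $\ell$ is the least $\ell\le L$ for which $\mathrm{Test}(a_\ell,i,2^{-\ell-1})$ rejects, or $L+1$ if there is none. Window 1 has level 0.
2. If $\ell=0$, compute $\tilde\Psi_i$ directly by Lemma 2, with relative accuracy $\eta$.
3. Otherwise, let $a=a_{\ell-1}$. Estimate $\Delta_{ia}$ and $\Delta_{ai}$ with relative accuracy $2^\ell\eta$, and set $\tilde\Psi_i=\tilde\Psi_a+\tilde\Delta_{ia}-\tilde\Delta_{ai}$.
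4. Set $a_j=i$ for $\ell\le j\le L$.

Choose the next visit by one of two rules.

- *Online rule:* Visit $i+1$.
- *Skipping rule:* By bisection, find $b\ge i$ such that $\mathrm{Test}(i,b,2^{-L})$ accepted, and either $b=m$ or $\mathrm{Test}(i,b+1,2^{-L})$ rejected. Report $\tilde\Psi_i$ for windows $i,\dots,b$, and visit $b+1$.

---

The bisection starts with $i$ as accepted and $m+1$ as rejected. It maintains one endpoint of each kind, so it does not require $d$ to be monotone.

### B. Integer-Order Approach

---

**Algorithm 2** Sequential Approximation of MBRE

1. Run Algorithm 1 for each potential, with $\xi=\epsilon/(12\alpha_0)$. This gives estimates $\tilde G_i$ of $G(W_i)$ and, if $\alpha>1$, $\tilde F_i$ of $F(W_i)$.
2. If $\alpha>1$ and $\tilde F_i\le n^\alpha/2$, return $\tilde S_i=\frac1{1-\alpha}\log(\tilde F_i/n^\alpha)$.
3. Otherwise, return $\tilde S_i=\psi(\tilde G_i/n^\alpha)$, where $\psi(T)=\frac1{1-\alpha}\log(1+(1-\alpha)T)$, with $\psi(T)=T$ at $\alpha=1$.

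---

*Theorem 2:* For integer $\alpha\ge2$, Algorithm 2 with the skipping rule solves Problem 1 using
$$\tilde O\Big(\frac N{n\epsilon}\Big)$$
queries. With the online rule, it uses $\tilde O(m+N/(n\epsilon))$ queries.

*Remark 2:* Up to logarithms, $n$ consecutive windows cost what [3] spends on one. Table I compares the bounds. There, $\beta_i=\|A_{i+1}^\alpha-A_i^\alpha\|_2/\max_j\operatorname{tr}A_j^\alpha$.

The example in the table alternates between two points with kernel value zero, with $n$ odd, stride 1, and $m=n$. Shared samples keep their rows, as in [2]. Each step changes $\Theta(n)$ entries in one row of $A_i^\alpha$ by $\Theta(1/n)$, so $\beta\ge\beta_i=\Omega(n^{-1/2})$.

**TABLE I.** Query bounds for a fixed integer order, omitting logarithms and $\delta$

| Method | Bound | On the example |
|---|---|---|
| Each window separately [3] | $m/\epsilon$ | $n/\epsilon$ |
| Dong et al. [2] | $m\rho\sqrt\beta/\epsilon$ | $\ge n^{3/4}/\epsilon$ |
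| [6], applied to $A_i^\alpha$ | $(1+m\beta)\rho/\epsilon$ | $\ge n^{1/2}/\epsilon$ |
| [7], applied to $A_i^\alpha$ | $m+(1+\sum_i\beta_i)\rho^2/\epsilon^2$ | $\ge n+n^{1/2}/\epsilon^2$ |
| Theorem 2, online | $m+N/(n\epsilon)$ | $n+1/\epsilon$ |
| Theorem 2 | $N/(n\epsilon)$ | $1/\epsilon$ |

The earlier methods are online. For strides up to $\epsilon n$, our online bound amortizes to $\tilde O(1)$ per window, which improves on [6] when $\beta\rho\gg\epsilon$. The earlier bounds also cover sequences that are not sliding windows, and they can be smaller than ours if a very small $\beta\rho$ is promised.

### C. Noninteger-Order Approach

For other orders, we implement the solves by Chebyshev iteration.

*Theorem 3:* Let $\alpha\in[1/\alpha_0,\alpha_0]$, with $\alpha=1$ allowed. Suppose that the spectra of all $A_i$ lie in a known interval $[\nu,\mu]$ with $\nu>0$, and put $\kappa=\mu/\nu$. With probability $1-\delta$, Algorithm 2 with $\sigma=1/(2\kappa)$ achieves $|\tilde S_i-S_\alpha(A_i)|\le\epsilon S_\alpha(A_i)$ for all $i$. It uses
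$$\tilde O\Big(\sqrt\kappa\,\frac N{n\epsilon}\Big)$$
queries with the skipping rule, and $\tilde O(\sqrt\kappa\,(m+N/(n\epsilon)))$ with the online rule.

*Remark 3:* The spectral assumption is that of [2, Th. 3]. The factor $m\rho\sqrt{\beta/\delta}/|1-\alpha|$ in that theorem becomes $N/n\le1+m\beta_0/n$, up to logarithms. In particular, the cost stays bounded as $\alpha\to1$.

### D. Real-Time Approach

A dense product takes time $n^2$, while a new sample brings only $n$ new kernel entries. Direct access to these entries lets us approach the smaller cost and remove $\kappa$.

*Theorem 4:* Fix $\alpha>1/2$ and let $p=\min\{\alpha,1\}$. There is an algorithm that, after each sample $x_j$ with $j\ge n$, outputs an estimate of the MBRE of the last $n$ samples. With probability $1-\delta$, every estimate has additive error at most $\epsilon$. The algorithm makes $O(n)$ kernel evaluations per sample and
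$$\tilde O\big(Nn\,\epsilon^{-3/(2p)}\big)$$
arithmetic operations in total. The kernel matrices may be singular.

*Remark 4:* We perturb the kernel so that every window admits a fast recursive preconditioner, a technique applied to dense systems in [8]. We then replace the skipping rule by a monitor that reads each new row. The monitor sketches quadratic forms by a random projection, as in [16].

## IV. Lower Bounds

The following bounds hold for real query vectors and for actual windows of a Gaussian kernel.

*Theorem 5:* Let $n\ge4$ and let all strides equal $\beta_0$. Consider an algorithm that satisfies (1) with probability at least $2/3$ for the Gaussian kernel in every dimension.

1) If $\epsilon\le c_1/\log n$ for a suitable constant $c_1>0$, then on some stream its expected number of queries is
$$\Omega\Big(\min\Big\{m,\frac{m\beta_0}{\epsilon n\log n}\Big\}\Big).$$
This holds even under the promise that all spectra lie in $[1/(3n),2/n]$.
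2) If the algorithm is online, $\sigma\le1/n$, and no spectral promise is made, then on some stream its expected number of queries is at least $m/3$.

*Remark 5:* Let $N=n+(m-1)\beta_0\ge2n$ and $\beta_0\le\epsilon n$. The first bound is then $\Omega(N/(n\epsilon\log n))$. Under the conditions of Theorem 5, both bounds of Theorem 2 are therefore tight up to logarithms, and so is the first bound of Theorem 3 for constant $\kappa\ge6$.

The lower bounds of [2] grow as $\sqrt m$, and [2, Remark 4] notes the resulting gap. Ours are linear in $m$. The factor $1/|1-\alpha|$ in [2, Cor. 1] cannot hold uniformly as $\alpha\to1$, since $mn$ queries reveal every matrix.

## V. Conclusion

For fixed integer orders $\alpha\ge2$, small strides, and small $\epsilon$, the query complexity of sequential MBRE estimation is $N/(n\epsilon)$ up to logarithmic factors. The same algorithm handles all other orders with an extra factor $\sqrt\kappa$. With entry access and $\alpha>1/2$, additive accuracy costs nearly linear amortized time per sample. These results are asymptotic, and we report no experiments. We have not shown that the product $\sqrt\kappa/\epsilon$ is necessary, or that our bounds are tight for strides much larger than $\epsilon n$.

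## Appendix

We use standard facts from [13]. The function $F$ is monotone on PSD matrices. It is convex for $\alpha\ge1$, and concave and subadditive for $\alpha\le1$. The functions $x^r$ and $-x^{-r}$ for $0\le r\le1$, and $\log x$, are operator monotone. We also use the Birman–Koplienko–Solomyak inequality [14]: for PSD $P,Q$ and $0<\theta\le1$,
$$\|P^\theta-Q^\theta\|_{2/\theta}\le\|P-Q\|_2^\theta.\tag{5}$$

### A. Proof of Theorem 1

*Lemma 3:* Let $\alpha>1$, $\gamma=(\alpha-1)/2$, and $\theta=1-1/\alpha$. For PSD $X,C,D$,
$$\|(X^\gamma-C^\gamma)D^{1/2}\|_2^2\le\|X^{\alpha/2}-C^{\alpha/2}\|_2^{2\theta}F(D)^{1/\alpha}.\tag{6}$$
If moreover $X=C+D$ and $\Delta=F(X)-F(C)$, then
$$F(D)\le\operatorname{tr}X^{\alpha-1}D\le\Delta\le\alpha\operatorname{tr}X^{\alpha-1}D,\tag{7}$$
$$\|X^{\alpha/2}-C^{\alpha/2}\|_2^2\le\Delta,\tag{8}$$
$$\operatorname{tr}C^{\alpha-1}D\le\Delta\le(4\alpha)^\alpha\big(\operatorname{tr}C^{\alpha-1}D+F(D)\big).\tag{9}$$

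*Proof:* For (6), use Hölder's inequality with exponents $2/\theta$ and $2\alpha$, followed by (5).

Next, $0\preceq Y\preceq X$ implies $\operatorname{tr}X^rY^{r'}\ge\operatorname{tr}Y^{r+r'}$ for all $r,r'>0$. Indeed, a unit eigenvector $u$ of $Y$ with eigenvalue $y$ satisfies $u^\top X^ru\ge y^r$. This follows from operator monotonicity if $r\le1$, and from Jensen's inequality if $r\ge1$. Taking $Y=D$ and $Y=C$ gives the first two inequalities of (7). Taking $Y=C$ and expanding the square gives (8). Convexity gives the last inequality of (7) and the first of (9).

Finally, (6)–(8) give
$$\sqrt{\Delta/\alpha}\le\|X^\gamma D^{1/2}\|_2\le(\operatorname{tr}C^{\alpha-1}D)^{1/2}+\Delta^{\theta/2}F(D)^{1/(2\alpha)}.$$
One of the two terms on the right is at least half of the left side. Either case yields (9). ∎

In particular, $F$ is superadditive for $\alpha>1$. For $G$ we prove an approximate form of submodularity.

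*Lemma 4:* The function $G$ is monotone, and $0\le G(W)\le|W|^{\alpha+1}$. There is a constant $c_0\ge1$ such that, whenever $\emptyset\ne Y\subseteq Z$, $|Z|\le2|Y|$, and $B\cap Z=\emptyset$,
$$G(Z\cup B)-G(Z)\le c_0\big[G(Y\cup B)-G(Y)\big]+c_0\frac{|B|}{|Z|}G(Z\cup B).\tag{10}$$

*Proof:* Let $h(x)=\int_x^1y^{\alpha-2}dy$. Write a positive definite $C$ as $\tau A$ with $\operatorname{tr}A=1$. Then $G(C)=\tau^\alpha\operatorname{tr}Ah(A)$, and the derivative of $G$ in direction $D$ is $\alpha\tau^{\alpha-1}\operatorname{tr}h(A)D$. Since $0\le xh(x)\le1$ on $(0,1]$, the first claims follow by continuity.

We claim that positive definite matrices $A,A'$ of unit trace with $A'\succeq A/2$ satisfy
$$h(A')\preceq\max\{1,\alpha-1\}\big(6h(A)+8\operatorname{tr}[A'h(A')]\,I\big).\tag{11}$$
For $\alpha>2$ we have $(1-x)/(\alpha-1)\le h(x)\le1-x$, so the claim follows from the case $\alpha=2$.

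For $\alpha\le2$, the function $h$ is operator decreasing. Let $P$ project onto the eigenspaces of $A$ with eigenvalue at most $1/2$. Put $Q=I-P$ and $H=h(A')\succeq0$, so that $H\preceq2PHP+2QHQ$. For $x\le1/2$,
$$h(x/2)=h(1/2)+2^{1-\alpha}h(x)\le3h(x).$$
Hence $PHP\preceq Ph(A/2)P\preceq3h(A)$. Also $Q\preceq2A\preceq4A'$, so $QHQ\preceq\operatorname{tr}(QH)I\preceq4\operatorname{tr}(A'H)I$. This proves (11).

Now take $C=C_Y+sC_B+zI$ and $C'=C_Z+sC_B+zI$ with $z>0$. Their traces satisfy $\tau\le\tau'\le2\tau$, so (11) applies to their normalizations. It gives
$$\frac d{ds}G(C')\le c_0\frac d{ds}G(C)+c_0\frac{|B|}{|Z|}G(C').$$
Integrate over $s\in[0,1]$, use monotonicity, and let $z\to0$. ∎

*Lemma 5:* The windows split into $O((N/n)\log(2n/\sigma))$ runs of consecutive indices, called *epochs*, with two properties. The starts within an epoch differ by less than $n/(4c_0)$. The union $U$ of an epoch satisfies $\Psi(U)=O(\Psi(W_i))$ for each of its windows.

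*Proof:* Group the windows by the value of $\lfloor4c_0t_i/n\rfloor$. This gives $O(N/n)$ groups. In one group, write $W_i=L_i\cup Y\cup R_i$, where $Y$ is the common intersection and $L_i,R_i$ lie to its left and right. Then $|Y|\ge3n/4$.

The value $\Psi(Y\cup L_i)$ decreases with $i$, and $\Psi(Y\cup R_i)$ increases. Both lie in $[\sigma,2n^{\alpha+1}]$. We can therefore cut the group into $O(\log(2n/\sigma))$ epochs on which each varies by a factor of at most 2.

An epoch running from $a$ to $b$ has $U=L_a\cup Y\cup R_b$, and
$$\Psi(U)=O\big(\Psi(Y\cup L_a)+\Psi(Y\cup R_b)\big).$$
For $F$, this follows from $F(C+D)\le2^{\alpha-1}(F(C)+F(D))$. For $G$, use (10) with $Z=Y\cup L_a$ and $B=R_b$, where $c_0|B|/|Z|\le1/3$. Each of the two summands is at most $2\Psi(W_i)$. ∎

*Proof of (2):* Take $c\ge4c_0$. Put $Y=W_a\cap W_b$, $E=W_a\setminus Y$, and $B=W_b\setminus Y$.

For $F$, (9) and convexity bound the left side of (2) by a constant times
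$$\operatorname{tr}C_Y^{\alpha-1}(C_E+C_B)+F(E)+F(B).$$
By (7) and (9), this is at most $2(\Delta_{ab}+\Delta_{ba})$.

For $G$, let $g=G(W_a\cup W_b)-G(W_a)$. By (10), $g\le c_0\Delta_{ba}+c_0(|B|/n)(G(W_a)+g)$. As $c_0|B|/n\le1/4$, we obtain $g+\Delta_{ab}\le2c_0\,d(a,b)\Psi(W_a)$. ∎

*Proof of (3):* The number of pairs $(a_j,b_j)$ that cross an epoch boundary is at most the number of epochs. Fix an epoch with union $U$. Let $V$ be the maximum, over increasing sequences of its windows, of the sum of $\Delta_{ab}+\Delta_{ba}$ over consecutive terms. Every family of nonoverlapping pairs in the epoch has sum at most $V$. By Lemma 5, it suffices to prove
$$V=O(\log^{2\alpha}(2n))\,\Psi(U).$$
Relabel a maximizing sequence as $W_0,\dots,W_k$, where $k<n$.

*The potential $G+\sigma n^\alpha$.* Use the notation of Lemma 5. Apply (10) to the sets $Y\cup R_{j-1}\subseteq W_{j-1}\cap W_j$ and $B=R_j\setminus R_{j-1}$. This gives
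$$\Delta_{j,j-1}\le c_0\big[G(Y\cup R_j)-G(Y\cup R_{j-1})\big]+2c_0\frac{|R_j|-|R_{j-1}|}nG(U).$$
The sum telescopes to $O(G(U))$. The terms $\Delta_{j-1,j}$ are handled symmetrically.

*The potential $F$.* Write $C_j=C_{W_j}$. Let $(B_j)$ be either the family of entering sets $W_j\setminus W_{j-1}$ or the family of leaving sets $W_j\setminus W_{j+1}$. Each family consists of disjoint sets. Choose the one for which
$$M=\sum_j\|C_j^\gamma C_{B_j}^{1/2}\|_2^2$$
is larger. By (7), $V\le2\alpha M$.

We bound $M$ in terms of $V$ by the dyadic chaining of Rademacher and Menshov. Put $R=\lceil\log_2n\rceil$ and $j_r=2^r\lfloor j/2^r\rfloor$. Then
$$C_j^\gamma=C_0^\gamma+\sum_{r=0}^{R-1}\big(C_{j_r}^\gamma-C_{j_{r+1}}^\gamma\big).$$
For the first term, Hölder's inequality gives $\sum_j\|C_0^\gamma C_{B_j}^{1/2}\|_2^2\le\operatorname{tr}C_0^{\alpha-1}C_U\le F(U)$.

Fix $r$. The distinct pairs $e=(a,b)=(j_{r+1},j_r)$ with $a<b$ do not overlap. Let $D_e$ be the sum of $C_{B_j}$ over those $j$ that produce $e$, and let $v_e=\Delta_{ab}+\Delta_{ba}$. Then $\sum_ev_e\le V$, and superadditivity gives $\sum_eF(D_e)\le F(U)$. Two applications of (8), through $W_a\cap W_b$, give $\|C_b^{\alpha/2}-C_a^{\alpha/2}\|_2^2\le2v_e$. By (6) and Hölder's inequality,
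$$\sum_j\|(C_{j_r}^\gamma-C_{j_{r+1}}^\gamma)C_{B_j}^{1/2}\|_2^2=\sum_e\|(C_b^\gamma-C_a^\gamma)D_e^{1/2}\|_2^2\le\sum_e(2v_e)^\theta F(D_e)^{1/\alpha}\le2V^\theta F(U)^{1/\alpha}.$$

We may assume $V\ge F(U)$. Minkowski's inequality then gives $M\le2(R+1)^2V^\theta F(U)^{1/\alpha}$. Since $V\le2\alpha M$ and $1-\theta=1/\alpha$,
$$V\le\big(4\alpha(R+1)^2\big)^\alpha F(U).\qquad∎$$

### B. Proof of Lemma 2

Write $K$ for $K_W$ and $X=\int_0^1X_s\,ds$.

For integer $\alpha\ge2$, we have $K^{1/2}C_s^{\alpha-1}K^{1/2}=(K\Lambda_s)^{\alpha-1}K$. Thus $X_s$ is a polynomial in $s$ of degree at most $\alpha-1$, and Gauss–Legendre quadrature with $\alpha$ nodes is exact. A product with $X$ costs $O(\alpha^2)$ products with $K$, and Lemma 1 applies.

For general $\alpha$, let "poly" denote a polynomial in $n/(\lambda\zeta)$. We approximate $X$ in operator norm in three steps.

*Step 1: Quadrature.* The spectrum of $C_s$ lies in $[\lambda s,n]$. Hence $\|X_s\|_\infty\le\mathrm{poly}\cdot s^{\min\{\alpha,1/2\}-1}$. We may discard an interval $[0,s_0]$ at an error of $\zeta$, where $1/s_0\le\mathrm{poly}$ is a power of two. Split the rest into dyadic intervals $[u,2u]$.

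For complex $s$ with $|s-3u/2|\le u$, both $\tau_s$ and the numerical range of $C_s$ lie in
$$\{x:\operatorname{Re}x\ge\lambda u/2,\ |x|\le2n\}.$$
On a contour at distance $\lambda u/4$ from this set, $g_s$ and the resolvent of $C_s$ are bounded by poly. By Cauchy's formula, $X_s$ is analytic in $s$ and bounded by poly on the disk. Its Taylor polynomial of degree $2k-1$ at $3u/2$ therefore has error at most $\mathrm{poly}\cdot4^{-k}$ on $[u,2u]$. So logarithmically many Gauss–Legendre nodes per interval give total error $\zeta$.

*Step 2: Rational approximation.* Put $z_0=0$, $z_1=\lambda s_0$, and $z_{j+1}=2z_j$ for $j\ge1$, stopping at the first $z_J\ge n$. Then
$$x=2z_J\prod_{j=0}^Jy_j(x),\qquad y_j(x)=\frac{x+z_j}{x+z_{j+1}}\quad(j<J),\qquad y_J(x)=\frac{x+z_J}{2z_J}.$$
For $x\in[z_1,n]$, every $y_j(x)$ lies in $[1/2,1]$. Given a bounded real exponent $r$, truncate the binomial series of each $y_j^r$ about 1 at logarithmic degree. The product approximates $x^r$ to any prescribed error $1/\mathrm{poly}$.

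This yields an equally accurate rational approximation $f$ of $g_s$. If $\alpha$ is too close to 1 to divide by $\alpha-1$, first replace it by $1+1/\mathrm{poly}$. This is permitted because $|\partial g_s/\partial\alpha|\le\mathrm{poly}$. We choose the accuracy so that this step adds error at most $\zeta$.

*Step 3: Evaluation.* We have
$$K^{1/2}f(C_s)K^{1/2}=f(K\Lambda_s)K,\qquad(K\Lambda_s+zI)^{-1}=\Lambda_s^{-1}(K+z\Lambda_s^{-1})^{-1}.$$
The approximation is thus a formula of polylogarithmic length in symmetric matrices of norm at most poly. Replacing its inverses by solves changes it by at most $\zeta'\exp(\operatorname{polylog})$. This is below $\zeta$ for polylogarithmic $\log(1/\zeta')$. The transpose of the formula has the same cost, so we may symmetrize.

We obtain a fixed symmetric $\tilde X$ with $\|\tilde X-X\|_\infty\le4\zeta$. Lemma 1, applied to $\tilde X+4\zeta I\succeq0$, has error at most $\xi\Delta+16n\zeta$. Rescaling $\zeta$ completes the proof. ∎

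### C. Proofs of Theorems 2 and 3

There are at most polynomially many randomized calls in $N$ and $L$. Each uses fresh randomness and an equal share of $\delta$. We argue on the event that all calls succeed, and stop the algorithm if it exceeds its stated budget.

*Lemma 6:* Suppose that Algorithm 1 visits $M$ windows in increasing order, under any rule. Each visited window has relative error at most $2^{-L}$, and the visits use $\tilde O(M+N/(n\xi))$ basic operations.

*Proof:* For a visit $i$ of level $\ell\ge1$, call $a=a_{\ell-1}$ its parent. The parent has level below $\ell$, and $d(a,i)\le2^{-\ell}$. Hence $\Psi(W_i)\ge(1-2^{-\ell})\Psi(W_a)$. The error added in step 3 is at most
$$2^\ell\eta\cdot2^{-\ell}\Psi(W_a)+2\zeta\le2\eta\Psi(W_a).$$
A visit of level 0 has relative error at most $2\eta$.

Following parents from $i$ gives a chain of at most $L+2$ windows with distinct levels. Since $\prod_{\ell\ge1}(1-2^{-\ell})>1/4$, each has potential at most $4\Psi(W_i)$. The total error is at most $8(L+2)\eta\Psi(W_i)=2^{-L}\Psi(W_i)$.

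A visit of level $\ell$ costs $\tilde O(1+2^{-\ell}/\xi)$. Fix $\ell\le L$. Apart from window 1, the visits of level $\ell$ give nonoverlapping pairs $(a_\ell,i)$ with $d(a_\ell,i)\ge2^{-\ell-2}$. By (3), there are $\tilde O(2^\ell N/n)$ of them. Visits of level $L+1$ cost $\tilde O(1)$ each. Summing over the levels proves the claim. ∎

*Proof of Theorem 2:* The online rule has $M=m$. Under the skipping rule, consecutive visits have $d\ge2^{-L-1}$, so $M=\tilde O(N/(n\xi))$ by (3). Each bisection uses $O(\log(2m))$ tests. By (2), a window skipped after visit $i$ has potential within $(\xi/8)\Psi(W_i)$ of $\Psi(W_i)$. Thus all potentials are estimated to relative error $\xi$ within the stated budget.

We now convert these errors for arbitrary $\alpha$. Fix a window with entropy $S$. Put $T=G/n^\alpha$ and $P=F/n^\alpha=1+(1-\alpha)T$. Then $S=\psi(T)$, $\psi'(T)=1/P$, and $|\tilde T-T|\le\xi(T+\sigma)$.

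- Let $\alpha\le1$. Replacing $T$ by $\tilde T$ changes $P$ by at most $\xi P$. Also $P\ge1$, and $T/P\le S$ by concavity of $\psi$. The error is at most $2\xi(T+\sigma)/P\le2\xi(S+\sigma)$.
- Let $\alpha>1$ and $\tilde F\le n^\alpha/2$. Then $P\le2/3$, so the error is at most $2\xi/(\alpha-1)\le5\xi S$.
- Let $\alpha>1$ and $\tilde F>n^\alpha/2$. Then $P\ge1/3$, and replacing $T$ by $\tilde T$ changes $P$ by at most $\alpha\xi\le1/6$. Since $T\le S$, the error is at most $6\xi(S+\sigma)$.

Each case gives (1). ∎

For the solves we use preconditioned Chebyshev iteration [15]. Let $M$ and $P$ be positive definite, and suppose the spectrum of $PM$ lies in a known interval with endpoint ratio $\chi$. Then $O(\sqrt\chi\log(2/\zeta'))$ products with $M$ and $P$ apply a fixed symmetric matrix between $(1-\zeta')M^{-1}$ and $M^{-1}$.

*Proof of Theorem 3:* Put $\lambda=n\nu$, which is at least $1/\kappa$. For every nonnegative diagonal $\Gamma$,
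$$\lambda I+\Gamma\preceq K_W+\Gamma\preceq\kappa(\lambda I+\Gamma).$$
A solve therefore costs $\tilde O(\sqrt\kappa)$ queries, and the preceding proof applies with part 2) of Lemma 2. The largest eigenvalue of $A_i$ is at most $\kappa/(\kappa+1)$. Hence $S_\alpha(A_i)\ge\log(1+1/\kappa)\ge\sigma$, and (1) is a relative bound. ∎

### D. Proof of Theorem 4

Here $t_i=i$. Let $\xi\le1/c$ be a sufficiently small constant multiple of $\epsilon/\log(n/\epsilon)$. For $\alpha<1$, concavity shows that disjoint subsets $B_1,\dots,B_k$ of a set $U$ satisfy
$$\sum_jF(B_j)\le k^{1-\alpha}F(U).\tag{12}$$
For PSD matrices $A,A'$ of unit trace and rank at most $n$, the standard upper and lower bounds on the entropy of a mixture [17] give
$$|S_1((1-u)A+uA')-S_1(A)|\le u\log(en/u).\tag{13}$$

*Step 1: Perturbing the kernel.* Fix a large constant integer $q$. Put $J=\lceil\log_qn\rceil$ and $\omega=(\xi/J)^{1/p}$. Let $K^{(j)}$ retain the entries $K_{uv}$ with $u\equiv v\pmod{q^j}$ and vanish elsewhere. Define
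$$w\hat K=K+\omega\sum_{j=1}^Jq^{-j(1/p-1)}K^{(j)},$$
where $w\in[1,1+\xi]$ makes the diagonal of the PSD matrix $\hat K$ equal to one.

Let $W$ be a window. For $\alpha>1$, the pinching inequality $\|K_W^{(j)}\|_\alpha\le\|K_W\|_\alpha$ gives
$$\|K_W\|_\alpha\le w\|\hat K_W\|_\alpha\le(1+\xi)\|K_W\|_\alpha.$$
For $\alpha<1$, (12) gives $F(K_W^{(j)})\le q^{j(1-\alpha)}F(K_W)$. Subadditivity then yields
$$F(K_W)\le w^\alpha F(\hat K_W)\le(1+\xi)F(K_W).$$
For $\alpha=1$, use (13). In every case the entropy changes by $O(\xi\log(n/\xi))$.

*Step 2: Fast solves.* Restrict all matrices to an interval of length $b\le n$. There $K^{(J)}=I$, so $\hat K\succeq\omega I/(2qn)$. Given a nonnegative diagonal $\Gamma$, put
$$M_j=w\Gamma+\omega\sum_{l=j}^Jq^{-l(1/p-1)}K^{(l)}\quad(j\ge1),\qquad M_0=K+M_1=w(\hat K+\Gamma).$$
A PSD matrix partitioned into $q\times q$ blocks is at most $q$ times its block diagonal. Hence $K^{(j)}\preceq qK^{(j+1)}$, and
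$$M_{j+1}\preceq M_j\preceq(1+q^{1/p})M_{j+1}\quad(1\le j<J),\qquad M_1\preceq M_0\preceq(1+q^{1/p}/\omega)M_1.$$

For $j\ge1$, let $T_j$ be the time to apply a symmetric matrix between $M_j^{-1}/2$ and $M_j^{-1}$. At the first such $j$ with $q^j\ge b$, the matrix $M_j$ is diagonal, so $q^jT_j=O(b^2)$. For smaller $j$, it has $O(b^2q^{-j})$ nonzero entries, and Chebyshev iteration gives
$$T_j\le c'q^{1/(2p)}\big(b^2q^{-j}+T_{j+1}\big)$$
with an absolute constant $c'$. Because $p>1/2$, we can choose $q$ with $c'q^{1/(2p)}\le q/2$. Then $q^jT_j\le qb^2/2+q^{j+1}T_{j+1}/2$, and so $T_1=O(b^2)$.

A final Chebyshev iteration on $M_0$ performs a solve in time $\tilde O(b^2\omega^{-1/2})$. By Steps 2 and 3 of Appendix B, any fixed real power of $\hat K$ can be applied to inverse polynomial accuracy within the same bound.

*Step 3: The monitor.* From now on, all quantities refer to $\hat K$. Run Algorithm 1 with $\Psi=F$ if $\alpha>1$, and with $\Psi=G+n^\alpha$ otherwise. On a window, $F=(1-\alpha)\Psi+\alpha n^\alpha$ if $\alpha<1$, and $\Psi=n(S_1+1)$ if $\alpha=1$. Each visit therefore gives $F$ to relative error $\xi$ when $\alpha\ne1$, and gives $S_1$ to error $\xi(1+\log n)$ when $\alpha=1$.

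Let $a$ be the last visit and $i$ the current window. Put $E=W_a\setminus W_i$ and $B=W_i\setminus W_a$. We always visit $i$ if $i-a\ge\xi n$. This causes $O(N/(n\xi))$ visits. Between visits we repeat the last output.

For $\alpha=1$, this rule suffices. Indeed, (13) compares both $C_{W_a}/n$ and $C_{W_i}/n$ with the normalized matrix of their intersection.

For $\alpha\ne1$, define
$$\mathcal M=F(E)+F(B)+\mathbf 1_{\alpha>1}\sum_{u\in E\cup B}\phi_u^\top C_{W_a}^{\alpha-1}\phi_u.$$
Since $W_a\setminus E\subseteq W_i\subseteq W_a\cup B$, we have $|F(W_i)-F(W_a)|=O(\mathcal M)$. This follows from subadditivity if $\alpha<1$, and from (7) and (9) if $\alpha>1$.

We maintain an estimate with $\mathcal M\le\tilde{\mathcal M}\le\tilde O(\mathcal M)$, and also visit $i$ whenever $\tilde{\mathcal M}>\xi\tilde F_a$. Every output then has error $O(\xi\log(n/\xi))\le\epsilon$. The estimate has two parts.

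- Whenever a dyadic interval of length at most $n$ is completed, estimate its value of $F$ within a factor of 2, using Lemma 1 and Step 2. This takes total time $\tilde O(Nn\omega^{-1/2})$. Each of $E$ and $B$ is a disjoint union of $k=O(\log n)$ completed dyadic intervals. Its value of $F$ lies between the largest value of a piece and $k^{\max\{1,\alpha\}}$ times that value.
- Let $\alpha>1$ and $k_u=(\hat K_{vu})_{v\in W_a}$. Then
$$\phi_u^\top C_{W_a}^{\alpha-1}\phi_u=\|\hat K_{W_a}^{(\alpha-2)/2}k_u\|^2.$$
At each visit, compute $\Omega\hat K_{W_a}^{(\alpha-2)/2}$ for a fresh normalized Gaussian matrix $\Omega$ with $O(\log(N/\delta))$ rows. By Gaussian concentration and a union bound, this estimates every required term within a factor of 2, in time $\tilde O(n)$ per term. Inverse polynomial errors in the matrix power are harmless because $\mathcal M\ge F(B)\ge1$.

Only kernel entries between samples at most $2n$ apart are used.

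*Step 4: Counting visits.* A visit caused by the monitor has $\mathcal M\ge\xi F(W_a)/\operatorname{polylog}$.

For $\alpha>1$, (7) and (9) give
$$\mathcal M\le2\big[F(W_a\cup W_i)-F(W_a\cap W_i)\big].$$
By (2), $d(a,i)\ge\xi/\operatorname{polylog}$. By (3), there are $\tilde O(N/(n\xi))$ such visits.

For $\alpha<1$, consider $k$ such pairs $(a,i)$ inside one epoch with union $U$. Lemma 5 gives $F(U)\le2\Psi(U)=O(F(W_a))$. The sets $E$ are disjoint, as are the sets $B$. Thus (12) gives $k\xi/\operatorname{polylog}\le2k^{1-\alpha}$, that is, $k=\tilde O(\xi^{-1/\alpha})$. At most one further pair crosses each epoch boundary.

In all cases there are $\tilde O((N/n)\xi^{-1/p})$ visits. By Lemma 6, they use $\tilde O((N/n)\xi^{-1/p})$ basic operations, including those for the sketches. Each takes time $\tilde O(n^2\xi^{-1/(2p)})$, which also covers the orthogonalization in Hutch++. The total is $\tilde O(Nn\xi^{-3/(2p)})$. ∎

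### E. Proof of Theorem 5

Suppose that a baseline stream and an alternative have disjoint sets of valid answers for window $i$. Run the algorithm on both with the same randomness. The runs agree until a window on which the streams differ is queried. On the baseline, such a query must therefore precede the answer for $i$ with probability at least $1/3$.

*Part 1):* Use the kernel $\exp(-\|x-y\|^2)$ and orthonormal vectors $e_u,e_u'$. The baseline is $x_u=Re_u+re_u'$, where $2r^2=\log2$ and $R$ is large.

Let $b\le n/2$. For window $i$, form the disjoint pairs
$$(u,v)=(t_i+j,\ t_i+n-b+j),\qquad0\le j<b.$$
The alternative replaces each $x_v$ by $Re_u+re_v'$. This makes the kernel entries of the pairs equal to $1/2$ and leaves every other entry exactly unchanged. A window can contain a pair only if its start differs from $t_i$ by less than $b$.

As $R\to\infty$, the eigenvalues of all windows tend to values in $\{1/(2n),1/n,3/(2n)\}$. So the spectral promise holds for large $R$. The baseline entropy tends to $\log n$. In the limit, the alternative $A_i$ has $b$ eigenvalues at each of $1/(2n)$ and $3/(2n)$. Put
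$$c'=2-(3/2)^{1/\alpha_0}-(1/2)^{1/\alpha_0}>0.$$
Rényi entropy decreases with the order, so the limiting entropy gap is at least
$$-\frac{\log(1-c'b/n)}{1-1/\alpha_0}\ge\frac{c'b}n.$$

Take $b=\lceil3\epsilon n\log n/c'\rceil$ and $c_1=c'/12$, which ensures $b\le n/2$. For large $R$, the gap exceeds $2\epsilon\log n$, so the sets of valid answers are disjoint.

Select every $\lceil2b/\beta_0\rceil$th window. The alternatives for these windows alter disjoint sets of windows. The expected number of queries on the baseline is therefore at least $m/(3\lceil2b/\beta_0\rceil)$, which is the stated bound.

*Part 2):* The baseline is a constant stream, whose entropies are zero. The alternative for $i$ moves the last sample of $W_i$ far away. It leaves $A_1,\dots,A_{i-1}$ unchanged. The largest eigenvalue of $A_i$ tends to $1-1/n$, so $S_\alpha(A_i)>1/n\ge\sigma$ once the sample is far enough. As $\epsilon<1/2$, the valid answers are again disjoint. On the baseline, an online algorithm must thus query each $A_i$ with probability at least $1/3$. ∎
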